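# Restricted Fagin Selection Competes with Every Broadcast Protocol on Equally Sampled Arms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each of $M$ homogeneous players samples each of $K$ arms equally often, and the players must then agree on a high-scoring arm. The restricted Fagin algorithm considers only the top $L$ arms of each player. We show that arbitrary interactive protocols can do little better.

Suppose that the arm means are i.i.d. from any prior, and that the observations are independent given the means and have a monotone likelihood ratio. Take any monotone score and any protocol that broadcasts $B$ bits. With probability $1-\varepsilon$, the lists of depth $O((B+1)\varepsilon^{-1}\ln(1/\varepsilon))$ contain an arm at least as good as the protocol's choice. This depth does not depend on $K$ or $M$, and its order in $B$ is optimal.

For Bernoulli rewards the same holds for every fixed, randomly labelled mean vector in $[1/4,3/4]^K$, with depth larger by a factor $O(\sqrt M\ln(KM))$. For identical Gaussian arms and fixed $M$, we find the exact limiting tradeoff between communication and the probability of finding the largest pooled reward.

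## 1. INTRODUCTION

- Several data centers show the same articles to their own users and count clicks. At the end of a phase they must agree on an article to drop or to promote, without exchanging all their counts.
- The manuscript [1] treats this step as rank aggregation. It runs Fagin's algorithm [2], cuts it off after $L$ index broadcasts per player, and measures how the error falls as $L$ grows. We ask how much a different use of the network could gain, for instance through hashing or many rounds of filtering.
- Our answer is that one bit of any protocol is worth at most a constant number of places in each sorted list, up to a small fixed failure probability. Theorem 1 proves this for i.i.d. means and observations with a monotone likelihood ratio. Theorem 2 proves it for each Bernoulli instance with means in $[1/4,3/4]$, with a loss of $O(\sqrt M\ln(KM))$. There the protocol may know the instance up to the names of the arms.
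- A communication lower bound therefore reduces to computing the depth of the winner in the sorted lists. For identical Gaussian arms and fixed $M$, this shows that the cut-off algorithm attains the optimal limiting success probability. The uncut algorithm overspends by more than any power of $\ln K$ (Theorem 3).
- The results concern one selection step with equal numbers of pulls, such as the first phase in [1]. They do not constrain players who divide the arms among themselves or sample adaptively, as in [4, 5].
- Optimality of sorted access was already studied in [2, 3], but only against algorithms that read list entries. Lower bounds against all protocols are known for particular tasks, such as set intersection [6–9] and detecting a weak planted signal [10]. To our knowledge, no earlier result compares sorted access with all protocols for every prior and every monotone score.

## 2. PROBLEM SETUP

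There are $K\ge2$ arms with parameters $\mu_1,\dots,\mu_K$, and $M\ge2$ players. Player $m$ holds a list $X_1^m,\dots,X_K^m$. We call $X_a=(X_a^1,\dots,X_a^M)$ the row of arm $a$. Given $\mu$, all entries are independent, and $X_a^m$ has density $p_{\mu_a}$ on $\mathbb R$. We write $P_\theta$ for the law of a row with parameter $\theta$. Throughout we assume a monotone likelihood ratio:

$$p_\theta(u')\,p_{\theta'}(u)\le p_\theta(u)\,p_{\theta'}(u')\qquad(\theta\le\theta',\ u\le u').\tag{1}$$

Gaussians with a common variance satisfy (1). So does the *click model*, in which each player pulls each Bernoulli arm $s$ times. There $X_a^m$ is a $\mathrm{Bin}(s,\mu_a)$ count plus an independent uniform variable in $[0,1)$, which breaks ties.

A *score* is a real Borel function $f(\theta,x^1,\dots,x^M)$ that is nondecreasing in every argument. It is *symmetric* if it is invariant under permuting the $x^m$. Put $f_a=f(\mu_a,X_a)$. Examples are the pooled reward, the minimum or median entry, and the true mean. We seek a large score; reversing all signs gives the search for the worst arm. A maximum over the empty set is $-\infty$.

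A *$B$-bit protocol* has a shared random seed, independent of the means and the data. At each step, the seed and the previous broadcasts determine whether to stop and, if not, who speaks. The speaker broadcasts one bit, which may also depend on its own list. At most $B$ bits are sent on any input. The selected arm $J$ is a function of the seed and the transcript $\Pi$. Computation and the number of rounds are unrestricted.

For $0<\eta\le1$ we write $\varepsilon(\eta)=\eta\,(3+\ln(1/\eta))$.

## 3. BACKGROUND AND PREVIOUS RESULTS

### 3.1 Restricted Fagin Algorithm

The algorithm of depth $L$ is as follows:

- Each player broadcasts the indices of its $L$ largest entries. Let $F_L$ be their union.
- Each player broadcasts its entries for the arms in $F_L$.
- The arm $J_L\in F_L$ with the largest pooled reward is selected.

In the click model only the integer counts are sent, and the cost is $O(ML\log K+M^2L\log(s+1))$ bits.

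Fagin's original algorithm descends until some arm has appeared in all lists. That arm dominates every unseen arm, so adding this early stop, as [1] does, leaves the selected pooled reward unchanged. For independent lists and strict aggregation functions, Fagin proved optimality among algorithms using sorted and random access [2]. Fagin, Lotem and Naor proved instance optimality of the threshold algorithm in the access model [3].

We also use the threshold candidate set $F^y=\{a:\max_mX_a^m>y\}$. It takes $|F^y|$ index broadcasts if no index is repeated.

### 3.2 Lower Bounds for General Protocols

Set disjointness and intersection under product distributions are treated in [6–9]. These problems correspond to the conjunction of independent 0/1 lists. Braverman et al. [10] bound the communication needed for sparse mean estimation. Kazemi and Jog [11] determine the information complexity of testing between two coins.

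Amiraz, Krauthgamer and Nadler [12] analyze top-$L$ and threshold schemes for sparse Gaussian means, and ask whether their tradeoff is optimal. We return to this in Section 4.3.2.

### 3.3 The Cut-and-Paste Inequality

Our information-theoretic tool is a pointwise form of a known argument. It combines the cut-and-paste property of Bar-Yossef et al. [13] with Jayram's inequality [14], as in [10]. We include the proof.

For a parameter vector $\nu$, let $\sigma_a^\nu(x)$ be the probability that $J=a$ when row $a$ is set to $x$ and the other rows are drawn under $\nu$. It does not depend on $\nu_a$. Put $b=5B+2$.

**Lemma 1** *For every $B$-bit protocol and every $\nu$ there are functions $\beta_a^m\ge0$ such that*

$$\sigma_a^\nu(x)\le\sum_m\beta_a^m(x^m)\quad\text{for all }a,x,\qquad\sum_{a,m}\int\beta_a^m(u)\,p_{\nu_a}(u)\,du\le b.$$

*Proof.* Both inequalities can be averaged over the seed, so fix the seed. Fix also $a$ and $x$. For $A\subseteq[M]$, let $Q_A$ be the law of $\Pi$ when $X_a^m$ is set to $x^m$ for $m\in A$ and all other entries are drawn under $\nu$. Put $d(A)=\|\sqrt{Q_A}-\sqrt{Q_\emptyset}\|_2^2$.

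The inputs that produce a given transcript form a product set across the players. For disjoint $A,A'$ this gives $Q_AQ_{A'}=Q_\emptyset Q_{A\cup A'}$, and hence $\|\sqrt{Q_A}-\sqrt{Q_{A'}}\|_2^2=d(A\cup A')$. Any $k$ vectors satisfy $\sum_{i<j}\|z_i-z_j\|^2\le k\sum_i\|z_i\|^2$. So for disjoint $A_1,\dots,A_k$,

$$\sum_{i<j}d(A_i\cup A_j)\le k\sum_id(A_i).$$

For even $k$, a random perfect matching contains each pair with probability $1/(k-1)$. The sets can therefore be merged in pairs so that the sum of $d$ grows by at most a factor $k/(k-1)$. Start from the singletons, pad with empty sets to a power of two, and merge repeatedly. Since $\prod_{j\ge1}(1-2^{-j})^{-1}<3.5$, we obtain $d([M])\le3.5\sum_md(\{m\})$.

The triangle inequality, restricted to transcripts with output $a$, gives

$$\sigma_a^\nu(x)\le2\Pr\nolimits_\nu(J=a)+2d([M]).$$

Set $\beta_a^m(x^m)=\frac2M\Pr_\nu(J=a)+7d(\{m\})$. This proves the first inequality.

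We have $d(\{m\})\le\mathrm{KL}(Q_{\{m\}}\|Q_\emptyset)$, whose average over $x^m\sim p_{\nu_a}$ is the mutual information $I(\Pi;X_a^m)$. The entries are independent, so these informations sum to at most $H(\Pi)\le B\ln2$. The total is at most $2+7B\ln2\le b$. ∎

## 4. ANALYSIS AND EXAMPLES

### 4.1 Means Drawn from a Prior

In this section the protocol may know the prior, the densities and the score. The set $F_L$ uses none of them.

**Theorem 1** *Assume (1), and let $\mu_1,\dots,\mu_K$ be i.i.d. from any prior $G$. Let $f$ be any score and $J$ the output of any $B$-bit protocol.*

*(a) If $\eta=40(B+1)/L\le1$, then*

$$\Pr\Big(f_J>\max_{a\in F_L}f_a\Big)\le\varepsilon(\eta).$$

*(b) If $f$ is symmetric and $\eta=20(B+1)/\mathbb E|F^y|\le1$, the same bound holds with $F^y$ in place of $F_L$.*

For symmetric scores and fixed $\eta$, part (b) uses $O(B+1)$ expected index broadcasts in total, however many players there are.

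#### 4.1.1 Error Probability Analysis

Lemma 1 says that a protocol must pay for an arm through one of its entries. We will show that any entry below $y$ is expensive, for one of two reasons. If the arm has a low mean, many candidates are at least as likely to score well. If it has a high mean, many arms of lower mean could have produced the same entry.

Fix a threshold $y$ and a score level $v$. Let $S=\{x:\max_mx^m>y\}$, and define

$$w(\theta)=P_\theta(X^1>y),\qquad q(\theta)=P_\theta\big(f(\theta,X)>v,\ X\in S\big),$$

$$g_m(\theta,u)=P_\theta\big(f(\theta,X)>v,\ X\notin S\ \big|\ X^m=u\big).$$

The conditioning means that entry $m$ is set to $u$.

**Lemma 2** *For $\theta\le\theta'$ and all $m,u$,*

$$w(\theta')\,g_m(\theta,u)\le q(\theta'),\tag{2}$$

$$w(\theta)\,p_{\theta'}(u)\,g_m(\theta',u)\le p_\theta(u)\,q(\theta').\tag{3}$$

*If $f$ is symmetric, both also hold with $w$ replaced by $\tilde w(\theta)=P_\theta(S)$.*

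*Proof.* We may assume $u\le y$, since otherwise $g_m=0$. By (1), an entry is stochastically increasing in $\theta$. The same is true after conditioning it to be at most $y$.

A $P_{\theta'}$ row conditioned on $X^m>y$ stochastically dominates a $P_\theta$ row with $X^m=u$. This proves (2). Integrating (1) over $u'>y$ gives

$$w(\theta)\,p_{\theta'}(u)\le p_\theta(u)\,w(\theta').\tag{4}$$

Multiply by $g_m(\theta',u)$ and apply (2) with both parameters equal to $\theta'$. This proves (3).

Now let $f$ be symmetric. Let $h(\theta,u)$ be the probability that $f(\theta,X)>v$ when one entry is $u$ and the others are drawn from $p_\theta$ conditioned to be at most $y$. Set $h=0$ if $w(\theta)=1$. Then $g_m=(1-w)^{M-1}h\le h$.

Partition $S$ according to the first entry that exceeds $y$. Under $P_{\theta'}$, conditioned on any part, that entry exceeds $u$. The other entries are independent and dominate those in the definition of $h(\theta,u)$. Hence $q(\theta')\ge\tilde w(\theta')h(\theta,u)$, which gives (2) for $\tilde w$.

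In the same way, the $M$ disjoint events on which exactly one entry exceeds $y$ give $q(\theta')\ge Mw(\theta')g_m(\theta',u)$. Together with $\tilde w(\theta)\le Mw(\theta)$ and (4), this gives (3) for $\tilde w$. ∎

Let $\lambda(v)$ be the expected number of arms in $F^y$ with score above $v$.

**Lemma 3** *Let the means be independent, possibly deterministic.*

*(a) Suppose that $0<\eta\le1$, that $\mathbb E|F^y|\ge1/\eta$, and that for every $v$*

$$\Pr(f_J>v,\ J\notin F^y)\le\eta\,(1+\lambda(v)).\tag{5}$$

*Then $\Pr(f_J>\max_{F^y}f_a)\le\eta\,(2+\ln(1/\eta))$.*

*(b) If $\sum_a\Pr(X_a^1>y)=L/2$, then $\Pr(\max_{F^y}f_a>\max_{F_L}f_a)\le6/L$.*

*Proof.* (a) Assume $\eta<1$ and put $t=\ln(1/\eta)$. The function $\lambda$ is right-continuous and decreases from $\mathbb E|F^y|>t$ to $0$. Choose $v$ with $\lambda(v)\le t\le\lambda(v-)$.

By independence, $F^y$ contains an arm of score at least $v$, except with probability at most $e^{-t}=\eta$. When it does, beating $F^y$ requires $f_J>v$ and $J\notin F^y$. By (5), this has probability at most $\eta(1+t)$.

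(b) Suppose $F^y$ is nonempty. Condition on its highest-scoring arm $a$, with ties broken by index, and on $(\mu_a,X_a)$. Choose $m$ with $X_a^m>y$. The other pairs $(\mu_c,X_c)$ remain independent, and each is conditioned on a decreasing event.

Each pair is an increasing function of independent real variables, namely $\mu_c$ and $M$ uniform quantiles. Harris's inequality [15] says that an increasing and a decreasing event of such variables are negatively correlated. The conditioning therefore does not increase $\Pr(X_c^m>y)$.

If $a\notin F_L$, at least $L$ other entries of list $m$ exceed $y$. Their expected number is at most $L/2$, so the Chernoff bound gives probability at most $e^{-L/6}\le6/L$. ∎

*Proof of Theorem 1.* Apply Lemma 1 with $\nu_a=\xi$ and the other coordinates drawn from $G$. Average over those coordinates and sum over $a$. Since $\sigma_a^\nu$ does not depend on $\xi$, the function $\sigma(x)=\sum_a\Pr(J=a\mid X_a=x)$ satisfies

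$$\sigma(x)\le\sum_m\beta^m(\xi,x^m)\quad\text{for every }\xi,\qquad\sum_m\iint\beta^m(\xi,u)\,p_\xi(u)\,du\,G(d\xi)\le b,\tag{6}$$

where $\beta^m(\xi,u)=\sum_a\mathbb E[\beta_a^m(u)\mid\nu_a=\xi]$.

Let $\psi(\theta)=\mathbb E_\theta[\sigma(X)\,\mathbf 1\{f(\theta,X)>v,\ X\notin S\}]$. Then $\Pr(f_J>v,\ J\notin F^y)=\int\psi\,dG$. By (6), for all $\theta$ and $\xi$,

$$\psi(\theta)\le\sum_m\int\beta^m(\xi,u)\,p_\theta(u)\,g_m(\theta,u)\,du.\tag{7}$$

Put $W=K\int w\,dG$, and note that $\lambda(v)=K\int q\,dG$. Let $\theta_0$ be a median of the probability measure proportional to $w\,dG$.

- *Low means, $\theta\le\theta_0$.* Integrating (2) against $G$ over $\theta'\ge\theta_0$ gives $g_m(\theta,u)\le2\lambda(v)/W$. Take $\xi=\theta$ in (7) and use (6). These means contribute at most $2b\lambda(v)/W$.
- *High means, $\theta>\theta_0$.* For $\xi\le\theta_0$, multiply (7) by $w(\xi)$ and apply (3):

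$$w(\xi)\,\psi(\theta)\le q(\theta)\sum_m\int\beta^m(\xi,u)\,p_\xi(u)\,du.$$

  Integrating against $G$ over $\xi\le\theta_0$ gives $\frac W{2K}\psi(\theta)\le b\,q(\theta)$. These means also contribute at most $2b\lambda(v)/W$.

Therefore

$$\Pr(f_J>v,\ J\notin F^y)\le\frac{20(B+1)}W\,\lambda(v).\tag{8}$$

For (a) we may assume $L<K$, since otherwise $F_L$ contains all arms. By continuity we can choose $y$ with $W=L/2$. Then (8) gives (5). Also $\mathbb E|F^y|\ge L/2\ge1/\eta$ and $6/L\le\eta$, so the two parts of Lemma 3 prove (a).

For (b), run the same argument with $\tilde w$. Then $W=\mathbb E|F^y|$, and Lemma 3(a) applies. ∎

**Corollary 1** *In the click model with i.i.d. means, let $\mu^*=\max_a\mu_a$ and $\eta=40(B+1)/L\le1$. Every $B$-bit protocol satisfies*

$$\Pr(\mu_J<\mu^*)\ge\Pr(\mu_{J_L}<\mu^*)-\varepsilon(\eta).$$

*Proof.* Let $T_a$ be the pooled count. Given the data and the seed, the means are independent, with laws proportional to $\theta^{T_a}(1-\theta)^{Ms-T_a}G(d\theta)$. Suppose $T_a\ge T_c$ and $\theta'\ge\theta$. Then $(\mu_a,\mu_c)=(\theta',\theta)$ has at least the posterior density of $(\theta,\theta')$. So $a$ is at least as likely as $c$ to be a best arm. By Theorem 1(a), $T_{J_L}\ge T_J$ except with probability at most $\varepsilon(\eta)$. ∎

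#### 4.1.2 Tightness

- *Depth $\Omega(B)$ is necessary.* Take $M=2$, $s=1$, and all means equal to $K^{-1/2}$. Some arm has two clicks with probability tending to $1-1/e$. The intersection of two sets of size at most $k$ can be found with high probability using $O(k)$ expected bits [16]. So $O(\sqrt K)$ bits find such an arm with probability at least $1/2$. The set $F_L$ contains one with probability at most $2L/\sqrt K$.
- *Independence given the means cannot be dropped.* Let two players hold complementary uniformly random 0/1 lists, except that one random arm has a 1 in both. Each player broadcasts the sum of the indices of its ones, which identifies that arm in $O(\log K)$ bits. Sorted access needs depth $\Omega(K)$.

### 4.2 Fixed Means

In [1] the means are fixed. A protocol that knew them could name the best arm without communicating, so we hide only the labels.

**Theorem 2** *There is an absolute constant $C$ with the following property. In the click model, let the means be a uniformly random permutation of any vector in $[1/4,3/4]^K$, which the protocol may know. If*

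$$\eta=C\sqrt M\,\ln(KM)\,\frac{B+1}L\le1,$$

*then every score and every $B$-bit protocol satisfy $\Pr(f_J>\max_{a\in F_L}f_a)\le\varepsilon(\eta)$.*

#### 4.2.1 Error Probability Analysis

Move the random permutation into the protocol's seed. Then $\mu$ is fixed and the protocol treats the labels symmetrically. Assume $L<K$, and choose $y$ with $\sum_aw(\mu_a)=L/2$.

Take $C=200(1+e^{11})$. Then $1/K\le6/L\le\eta$ and $\mathbb E|F^y|\ge1/\eta$. By Lemma 3(b), it suffices to prove the conclusion of Lemma 3(a).

Put $\ell=\ln(KM)>1$ and $\rho=2\sqrt{s\ell}\ge\sqrt{s\ell}+1$. By Hoeffding's inequality, each of the events $X_a^m\ge s\mu_a+\rho$ and $X_a^m\le s\mu_a-\rho$ has probability at most $(KM)^{-2}$.

Suppose first that $s\mu^*\ge y+\rho$. With probability at least $1-1/K$, all entries of a fixed best arm exceed $y$. That arm then lies in $F^y$ and dominates every arm outside it, so we are done.

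Otherwise, give arm $a$ the weight $w(\mu_a)$. The arms with $s\mu_a\le y-\rho$ have total weight at most $1\le L/4$. The remaining means lie in an interval of length $4\sqrt{\ell/s}$. Cut it into at most $5\sqrt M\,\ell$ pieces of length at most $\delta=(Ms\ell)^{-1/2}$. Some piece has weight

$$W\ge\frac L{20\sqrt M\,\ell}.$$

Let $\theta_0$ be a weighted median of the means in this piece, chosen among those means. Let $A^-$ and $A^+$ be the arms in the piece with mean at most $\theta_0$ and at least $\theta_0$, respectively. Each set has weight at least $W/2$. Fix $v$, and put $\psi_a=\Pr(J=a,\ f_a>v,\ X_a\notin S)$.

*Low means, $\mu_a\le\theta_0$.* Summing (2) over $A^+$ gives $g_m(\mu_a,u)\le2\lambda(v)/W$. By Lemma 1 with $\nu=\mu$, these $\psi_a$ sum to at most $2b\lambda(v)/W$.

*High means, $\mu_a>\theta_0$.* Fix such an $a$, and let $\nu$ be $\mu$ with $\mu_a$ replaced by $\theta_0$. Let $c\in A^-$. By symmetry between the labels $a$ and $c$, the quantities $\sigma_a^\mu(x)$ and $\sigma_c^\nu(x)$ are expectations of the same $[0,1]$-valued function of one row. That row has law $P_{\mu_c}$ in the first and $P_{\theta_0}$ in the second.

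If the row has $T$ clicks in total, then

$$\ln\frac{dP_{\mu_c}}{dP_{\theta_0}}=(Ms\mu_c-T)(\operatorname{logit}\theta_0-\operatorname{logit}\mu_c)+Ms\,\mathrm{kl}(\mu_c,\theta_0),$$

where $\mathrm{kl}$ is the Bernoulli divergence. On $[1/4,3/4]$, the logit difference lies in $[0,16\delta/3]$ and the divergence is at most $16\delta^2/3$. Under $P_{\mu_c}$, we have $Ms\mu_c-T\le\sqrt{Ms\ell}$ except with probability at most $K^{-2}$. The log-likelihood ratio is then less than $11$. Hence

$$\sigma_a^\mu(x)\le K^{-2}+e^{11}\sigma_c^\nu(x).$$

Apply Lemma 1 to $\nu$, and integrate over the event defining $\psi_a$. Multiplying by $w(\mu_c)$ and using (3) gives

$$w(\mu_c)\,(\psi_a-K^{-2})\le e^{11}q(\mu_a)\sum_m\int\beta_c^m(u)\,p_{\mu_c}(u)\,du.$$

The vector $\nu$ is the same for all $c\in A^-$, and $\nu_c=\mu_c$. Summing over $c$ therefore gives $\psi_a\le K^{-2}+2e^{11}b\,q(\mu_a)/W$.

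Adding the low and high means,

$$\Pr(f_J>v,\ J\notin F^y)\le\frac1K+\frac{2(1+e^{11})b}W\,\lambda(v)\le\eta\,(1+\lambda(v)).$$

Lemma 3(a) completes the proof. ∎

### 4.3 Evaluation on Two Instances

#### 4.3.1 Identical Arms

This is the urn problem of [1] with independent Gaussian contents.

**Theorem 3** *Fix $M\ge2$ and $z\ge0$, and let all entries be independent $N(0,1)$. Put $\tau=\sqrt{2\ln K/M}$, and suppose that as $K\to\infty$*

$$B=K^{1-1/M}e^{-(z+o(1))\tau}.\tag{9}$$

*Then the largest probability with which a $B$-bit protocol finds the arm with the largest sum tends to*

$$\Pr\Big(\max_mZ_m-\frac1M\sum_mZ_m>z\Big),$$

*where $Z_1,\dots,Z_M$ are independent $N(0,1)$. The restricted Fagin algorithm, with rounded entries, attains this limit.*

*Proof.* The largest row average is $\tau+o_P(1)$. The deviations of the entries from their row averages are independent of all the averages. So the winner's largest entry is $\tau+V+o_P(1)$, where $V$ has the atomless law of $\max_mZ_m-\frac1M\sum_mZ_m$.

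For fixed $z'$, the number of entries above $\tau+z'$ in a list is binomial with mean $K^{1-1/M}e^{-z'\tau+o(\tau)}$. If $L$ has the form (9), the $L$th largest entry of each list is therefore $\tau+z+o_P(1)$. The winner then lies in $F_L$ with probability tending to $\Pr(V>z)$.

Both $\lceil B\ln K\rceil$ and $\lfloor B/\ln^2K\rfloor$ have the form (9). Theorem 1(a) with the first depth has $\eta\to0$, which bounds the success probability of every protocol.

Run the restricted algorithm with the second depth, clipping entries to $[-K,K]$ and rounding them to multiples of $K^{-3}$. It uses $o(B)$ bits. With probability tending to 1, nothing is clipped and no two sums are within $2MK^{-3}$ of each other, so rounding does not change the choice. ∎

Two consequences follow:

- With $z=0$, a budget of $K^{1-1/M}e^{-\sqrt\tau}$ bits succeeds with probability tending to 1.
- The unrestricted algorithm stops by depth $d$ with probability at most $K(d/K)^M$, so it needs depth of order $K^{1-1/M}$. For Gaussian sums, its optimality as recalled in [1] thus fails by more than any power of $\ln K$ once a vanishing error is allowed.

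#### 4.3.2 One Good Arm

This is the Gaussian form of the instance simulated in [1]. Here Lemma 1 and a truncation, in the manner of [10], are enough.

**Proposition 1** *Let the entries be Gaussian with unit variance. One uniformly random arm has mean $\theta=\sqrt{2r\ln K}$, where $r>0$, and the others have mean $0$. If a $B$-bit protocol with $B\ge1$ finds that arm with probability at least $1/2$, then*

$$5B+2\ge\tfrac14K^{1-r}\exp\Big(-2\sqrt{r\ln K\,\ln(2M')}\Big),\qquad M'=\min(M,B).$$

*Proof.* At most $B$ players speak, and the lists are i.i.d. given the means. Renaming the players in order of first broadcast, we may assume that there are $M'$ of them.

Put $y=\theta+\sqrt{2\ln(2M')}$. The good arm has an entry above $y$ with probability at most $1/4$. For $u\le y$ we have $p_\theta(u)\le e^{\theta y-\theta^2/2}p_0(u)$. Lemma 1 with $\nu=0$ then bounds the success probability by $\frac14+\frac bKe^{\theta y-\theta^2/2}$. Rearranging gives the claim. ∎

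For fixed $r\in(0,1)$, this gives $B\ge K^{1-r-o(1)}$ when $M=K^{o(1)}$. For arbitrary $M$, writing $B=K^\gamma$ gives $(\sqrt\gamma+\sqrt r)^2\ge1-o(1)$, that is, $B\ge K^{(1-\sqrt r)^2-o(1)}$.

The schemes of [12] use $\tilde O(K^{1-r})$ bits with $O(\log K)$ machines, and $\tilde O(K^{(1-\sqrt r)^2})$ bits with sufficiently many machines. Both exponents are therefore optimal for a single nonzero mean, even against interactive protocols.

## 5. CONCLUDING REMARKS

We have bounded how far the restricted Fagin step of [1] can be improved. Fix the number of players and the additive loss in success probability. In the click model with i.i.d. means, no protocol saves more than a factor $O(\log(Ks))$ in bits. For a fixed, randomly labelled instance in $[1/4,3/4]^K$, the possible saving is at most a further factor $O(\log K)$.

The loss $\varepsilon(\eta)$ is additive, so the theorems do not compare exponentially small error probabilities. We do not know whether the factor $\sqrt M\ln(KM)$ in Theorem 2 is necessary, or whether a similar comparison holds across many elimination phases that reuse their samples.
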